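# Partial Sums, $L^q$-Optimality, and a Hidden Constraint in Exponential Control

Claude

*Autonomous unpublished manuscript*

## Introduction

An investor with exponential utility and initial wealth $x$ solves
$$V=\min_\vartheta E\big(e^{-x-\int_0^T\vartheta\,dS}\big).$$
Replacing $e^{-u}$ by a polynomial gives a problem about finitely many moments of the terminal wealth. Niethammer (2005) considers two replacements of even degree $n$, the iso-elastic sequence and the partial sums:
$$\text{case I: }\ \ell_n(u)=\Big(1-\frac un\Big)^n,\qquad\qquad \text{case P: }\ \ell_n(u)=\sum_{k=0}^n\frac{(-u)^k}{k!}.$$
Her Theorem 5.2.4 shows that in case I the optimal terminal values converge to the exponential optimum, for a continuous filtration and under a reverse Hölder inequality. The partial sums approximate $e^{-u}$ faster, but are treated only in complete markets (her Theorem 3.2.7). Neither polynomial is monotone, so she allows the investor to consume, that is, to discard money.

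This raises a question. *Do the two sequences lead to the same portfolio, and is the faster one the better one?*

Earlier work concentrates on case I and its dual objects, the $q$-optimal martingale measures. For continuous prices see Grandits and Rheinländer (2002), Mania and Tevzadze (2003), and Kohlmann and Niethammer (2007). Sufficient conditions for convergence in Lévy models are due to Jeanblanc et al (2007), Niethammer (2008), and Bender and Niethammer (2008). Grandits (1999) proves convergence for bounded processes in discrete time and gives an unbounded example in which it fails. Taylor approximations of utility functions have been studied in one period, see Loistl (1976), Garlappi and Skoulakis (2011), and Guo et al (2015). The stability theorems of Nutz (2012) and Xing (2017) concern increasing utility functions. To our knowledge, neither the limit for semimartingales with unbounded jumps nor the speed of the partial sums has been determined.

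Our standing assumption is the reverse Hölder inequality for one equivalent local martingale measure. The price process need not be locally bounded. We obtain three main results.

1. With consumption, the values of both sequences converge to $V$. Without consumption, we give a necessary and sufficient condition for this, which involves only the exponential optimum and the large jumps (Theorem 3.2.1).

2. Suppose that in each direction $\theta$ the upper tail of the jump kernel has an exponential rate $\gamma_t(\theta)\in[0,\infty]$. If there are several stocks, suppose also that the kernel has some exponential moment. Then, without consumption, values and portfolios converge to those of the exponential problem **under the constraint**
$$\gamma_t(\vartheta_t)\ge\kappa,\qquad \kappa=\begin{cases}\rho=0.27846\ldots&\text{in case I},\\ 1&\text{in case P},\end{cases}$$
where $\rho e^{1+\rho}=1$ (Theorem 3.2.3). The faster sequence imposes the tighter constraint.

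3. For continuous prices, the partial sums converge geometrically, also in incomplete markets. We give a rate in terms of two critical moments of the minimal entropy density. For the values it is exact, unless its two ingredients coincide (Theorem 5.2.1).

For one Lévy stock we describe the portfolios asymptotically without any condition on the tails (Theorem 4.1.2). In Merton's jump diffusion both polynomial investors stop trading in the limit, and the signed $q$-optimal measures converge to $P$ itself.

The constant $\rho$ goes back to Szegő (1924). We do not claim its appearance in case I as new: we recall a threshold of about $0.28$ from the example of Grandits (1999) and from the sufficient condition of Bender and Niethammer (2008).

Chapter 1 collects the tools and Chapter 2 formulates the problems. Chapter 3 identifies the limit, Chapter 4 treats Lévy markets, and Chapter 5 treats continuous ones.

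## Chapter 1. Toolbox

This chapter fixes the market and derives the properties that the two sequences share.

### 1.1 Market Model

Let $S$ be an $\mathbb R^d$-valued semimartingale on $[0,T]$. The filtration satisfies the usual conditions, $\mathcal F_0$ is trivial, and the bond is constant. We write $X^*=\sup_t|X_t|$, and $'$ denotes transposition.

**Assumption 1.1.1.** *$S$ is a local martingale under some $Q_0\sim P$ whose density process $Z^0$ satisfies*
$$E\big((Z^0_T/Z^0_\tau)^{q_0}\,\big|\,\mathcal F_\tau\big)\le K_0$$
*for some $q_0>1$, $K_0<\infty$, and all stopping times $\tau\le T$.*

This assumption is in force throughout. Let $p_0$ be conjugate to $q_0$ and $\Lambda=K_0^{p_0-1}$. The index $n$ is even and larger than $p_0$. In Chapters 2 and 3 it may also run through a subsequence.

Choose a predictable increasing process $A$ with $A_T\le1$ that dominates the characteristics of $S$. The continuous part of $[S]$ is then $\int c\,dA$, and the jumps have compensator $F_t(dy)\,dA_t$. For predictable processes, "a.e." and "in measure" refer to $\mu=P\otimes dA$. A sequence $(f_n)$ is *tight* if $\lim_{M\to\infty}\limsup_n\mu(|f_n|>M)=0$. Put
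$$\Sigma(\theta)=\theta'c\theta+\int\big((\theta'y)^2\wedge1\big)F(dy).$$
The zeros of $\Sigma$ form the kernel of the predictable matrix $c+\int yy'(1+|y|^2)^{-1}F(dy)$. A bounded integrand with values in this kernel gives a $Q_0$-local martingale with zero quadratic variation, hence zero. We therefore take all strategies orthogonal to the kernel, compare Czichowsky and Schweizer (2011).

For an $S$-integrable predictable $\vartheta$, let $X(\vartheta)=\int\vartheta\,dS$ and $Y(\vartheta)=x+X(\vartheta)$.

**Definition 1.1.2.** $\mathcal A^n$ is the class of strategies with $X(\vartheta)^*\in L^n$. $\mathcal A$ is the class of strategies with $\sup_tX_t(\vartheta)^-\in L^{p_0}$.

### 1.2 Important Theorems

We use three known facts.

- **(F1)** An integral of a local martingale that is bounded below by an integrable random variable is a local martingale and a supermartingale (Ansel and Stricker 1994).
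- **(F2)** The stochastic integrals of $S$ form a closed set in the semimartingale topology (Mémin 1980).
- **(F3)** There is a universal $K_1$ such that $\lambda\,Q((\int H\,dM)^*>\lambda)\le K_1E_Q(M_0)$ for all non-negative $Q$-supermartingales $M$, predictable $|H|\le1$, and $\lambda>0$. This is Burkholder's inequality, see Meyer (1972). Our use of it follows Cuchiero and Teichmann (2015).

By (F1), $Y(\vartheta)$ is a $Q_0$-supermartingale for $\vartheta\in\mathcal A$ and a $Q_0$-martingale for $\vartheta\in\mathcal A^n$. We call a family of $Q_0$-supermartingales *bounded* if $|Y_0|+E_{Q_0}(Y_T^-)$ is bounded on it.

**Lemma 1.2.1.**

1. *On a bounded family, $Y^*$ and $[Y]_T$ are bounded in probability. If $Y^n,\tilde Y^n$ belong to the family and $(Y^n-\tilde Y^n)^*\to0$ in probability, then $[Y^n-\tilde Y^n]_T\to0$ in probability.*
2. *If $[X(\zeta^n)]_T\to0$ in probability, then $\zeta^n\to0$ in measure. If $[X(\zeta^n)]_T$ is bounded in probability, then $(\zeta^n)$ is tight.*

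*Proof.* (item 1) With $M_t=E_{Q_0}(Y_T^-|\mathcal F_t)$, both $Y+M$ and $M$ are non-negative supermartingales. By (F3), the variables $(\int H\,dY)^*$ with $|H|\le1$ are bounded in probability, uniformly on the family. Now use $[D]=D^2-D_0^2-2\int D_-dD$ for $D=Y$ and for $D=Y^n-\tilde Y^n$. On $\{D^*\le a\}$ the integrand may be truncated at $a$, which gives both assertions.

(item 2) The process $G^n=[X(\zeta^n)]^c+\sum((\Delta X(\zeta^n))^2\wedge1)$ is at most $[X(\zeta^n)]$ and has compensator $\int\Sigma(\zeta^n)dA$. Let $\tau_n=T\wedge\inf\{t:G^n_t\ge1\}$. Then $P(\tau_n<T)\to0$ and
$$E\int_0^{\tau_n}\Sigma(\zeta^n)\,dA\le E(2\wedge G^n_T)\to0.$$
So $\Sigma(\zeta^n)\to0$ in measure. The function $\Sigma$ is continuous, increases along rays, and has no non-zero root orthogonal to the kernel. Passing to a.e. convergent subsequences gives $\zeta^n\to0$ in measure. For tightness, apply this to $\varepsilon_n\zeta^n$ with arbitrary $\varepsilon_n\to0$. □

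### 1.3 The Two Approximating Sequences

For $p\ge1$ let $g_p(u)=((1-u/p)^+)^p$. These functions increase to $e^{-u}$ as $p\uparrow\infty$. The cost of large gains is described by
$$w_n(u)=\big((u/n-1)^+\big)^n\ \text{ in case I},\qquad w_n(u)=(u^+)^n/n!\ \text{ in case P}.$$

**Lemma 1.3.1.** *Let $0<\beta<1$. In both cases the following holds.*

1. *$\ell_n$ is strictly convex, $\ell_n^{1/n}$ is convex, $g_n\le\ell_n$, and $\ell_n(u)\to e^{-u}$ locally uniformly.*
2. *$\ell_n(u+v)\le e^{e|v|}(1\vee\ell_n(u))$.*
3. *If $f_n\to f$ in measure on a finite measure space and $\int\ell_n(f_n)$ is bounded, then $\int\ell_n(\beta f_n)\to\int e^{-\beta f}<\infty$.*
4. *$\dfrac{w_n(u)}{e(n+1)}\le\ell_n(u)\le e^{-u}+w_n(u)$.*
5. *$w_n(\beta u)\le\beta^nw_n(u)$, $\;w_n(u)\le(eu^+/n)^n$, and $w_n(u)\le e^{\kappa u}$. There is $s>0$ with $w_n(sn)^{1/n}\to e^{\kappa s}$.*

*Proof.* Both polynomials are $L^n$-hedging errors:
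$$\ell_n(u)=E((\eta-u)^n)/E(\eta^n).$$
Here $\eta=n$ in case I. In case P, $\eta$ is standard exponential, and this is the classical integral formula for the partial sums. Hence $\varphi=\ell_n^{1/n}$ is convex, with Lipschitz constant $1/\|\eta\|_n\le e/n$. Since $\varphi(0)=1$ and $\varphi'(0)=-1/n$, items 1 and 2 follow.

For $R\ge1$, the inequality $\varphi(\beta u)\le\beta\varphi(u)+1-\beta$ gives
$$\ell_n(\beta u)\le R+\big(\beta+(1-\beta)R^{-1/n}\big)^n\ell_n(u).$$
The factor in front of $\ell_n(u)$ tends to $R^{\beta-1}$. So $\ell_n(\beta f_n)$ is uniformly integrable, which proves item 3.

Item 4 is clear in case I, and in case P for $u\le0$. In case P with $u\ge0$, split the expectation at $\eta=u$:
$$\ell_n(u)=e^{-u}+R_n(u),\qquad R_n(u)=\frac1{n!}\int_0^u(u-t)^ne^{-t}dt\le w_n(u).\tag{1.1}$$
For $u\ge1$, integrating over $[0,1]$ and using $u-t\ge u(1-t)$ gives $R_n(u)\ge w_n(u)/(e(n+1))$. For $0\le u\le1$ use $\ell_n(u)\ge1/e$.

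The first two bounds of item 5 are immediate. In case P the rest holds with $s=1$. In case I, $\rho v\le e^{\rho v-1}=\rho e^{\rho(v+1)}$, with equality at $v=1/\rho$. Put $v=u/n-1$ and $s=1+1/\rho$. □

**Lemma 1.3.2.** *Let $Y=Y(\vartheta)$ and let $\tau\le T$ be a stopping time. Then*
$$\ell_n(Y_\tau)\le\Lambda E(\ell_n(Y_T)|\mathcal F_\tau)\qquad\text{for }\vartheta\in\mathcal A^n,\tag{1.2}$$
$$e^{-Y_\tau}\le\Lambda E(e^{-Y_T}|\mathcal F_\tau)\qquad\text{for }\vartheta\in\mathcal A,\tag{1.3}$$
$$\|\sup\nolimits_tY_t^-\|_p\le K(p)\|Y_T^-\|_p\qquad\text{for }\vartheta\in\mathcal A,\ p>p_0.\tag{1.4}$$

*Proof.* For $f\ge0$ and $p\ge p_0$, the inequalities of Hölder and Jensen give
$$E_{Q_0}(f|\mathcal F_\tau)^p\le E_{Q_0}\big((Z^0_T/Z^0_\tau)^{\frac1{p-1}}\big|\mathcal F_\tau\big)^{p-1}E(f^p|\mathcal F_\tau)\le\Lambda E(f^p|\mathcal F_\tau).$$
Apply this to the terminal values of three $Q_0$-submartingales. For (1.2) take $\ell_n^{1/n}(Y)$ and $p=n$. For (1.3) take $(1-Y/p)^+$ and let $p\to\infty$. For (1.4) take $Y^-$ with exponent $p_0$ and use Doob's inequality. □

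## Chapter 2. Problem Formulation

We state all problems as minimizations of a cost. The main work of this chapter is a stability result for the constrained exponential problem.

### 2.1 Polynomial Problems

The problem without consumption is
$$V_n=\min_{\vartheta\in\mathcal A^n}E\,\ell_n(Y_T(\vartheta)).$$
By (1.4) applied to $\pm X$, convergence of terminal gains in $L^n$ implies convergence of the gains in the norm $\|X^*\|_n$. They then converge in $\mathcal H^1(Q_0)$ and so in the semimartingale topology. By (F2), the terminal gains of $\mathcal A^n$ form a closed subspace of $L^n$. The cost is continuous, coercive, and strictly convex on it. There is therefore a unique solution $\vartheta^n$, with wealth $Y^n$.

The value with consumption, $V_n^{\rm cons}$, is the infimum of $E\,\ell_n(Y_T)$ over all $Y=Y(\vartheta)-\Gamma$ with $Y^*\in L^n$. Here $\Gamma$ is adapted, right-continuous, increasing, and null at zero.

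### 2.2 Exponential Problem under Constraints

A *constraint* is a family $C(\omega,t)\subset\mathbb R^d$ of closed convex sets containing $0$ such that $\operatorname{dist}(\theta,C)$ is predictable for each $\theta$. Put
$$V^C=\inf\{E(e^{-Y_T(\vartheta)}):\vartheta\in\mathcal A,\ \vartheta\in C\text{ a.e.}\}.\tag{2.1}$$
We say that $\zeta^n\to\zeta$ *strongly* if $\zeta^n\to\zeta$ in measure, and $X(\zeta^n-\zeta)^*$ and $[X(\zeta^n-\zeta)]_T$ tend to zero in probability.

**Proposition 2.2.1.** *Problem (2.1) has a unique solution $\vartheta^C$. If $\zeta^n\in\mathcal A$ and $\operatorname{dist}(\zeta^n,C)\to0$ in measure, then*
$$\liminf_nE\,g_n(Y_T(\zeta^n))\ge V^C.$$
*If these expectations converge to $V^C$, then $\zeta^n\to\vartheta^C$ strongly.*

*Proof.* Let $\delta_k\downarrow0$ a.e. be predictable, and put
$$\mathcal C_k=\{\zeta\in\mathcal A:\operatorname{dist}(\zeta,C)\le\delta_k\text{ a.e.}\},\qquad v_k=\inf_{\zeta\in\mathcal C_k}E\,g_k(Y_T(\zeta)).$$
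Then $v_k\uparrow v\le V^C$. We claim that $v=V^C$, and that every sequence $\zeta^n\in\mathcal C_n$ with $E\,g_n(Y_T(\zeta^n))\to v$ converges strongly to a solution of (2.1).

With $\delta_k=0$ the claim gives existence, and alternating between two solutions gives uniqueness. For the other assertions, pass to a subsequence along which $\operatorname{dist}(\zeta^n,C)\to0$ a.e., and take $\delta_k=\sup_{n\ge k}\operatorname{dist}(\zeta^n,C)$. It remains to prove the claim. Write $W^n=Y(\zeta^n)$.

*Terminal values.* For $n\ge p$ we have $g_n(u)\ge g_p(u)\ge(u^-/p)^p$. So $(W_T^n)^-$ is eventually bounded in every $L^p$. Hence $(W^n)$ is a bounded family, and $(g_k(W^n_T))_{n\ge2k}$ is uniformly integrable for each $k$.

Given $\delta,R>0$, there is $\varepsilon>0$ such that for all large $k$
$$\tfrac12g_k(a)+\tfrac12g_k(b)-g_k(\tfrac{a+b}2)\ge\varepsilon\quad\text{if }|a|,|b|\le R,\ |a-b|\ge\delta.$$
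Since $(\zeta^n+\zeta^m)/2\in\mathcal C_k$ for $n,m\ge k$, we get
$$\varepsilon\limsup_{n,m}P\big(|W^n_T|\vee|W^m_T|\le R,\ |W_T^n-W_T^m|\ge\delta\big)\le v-v_k.$$
Letting $k\to\infty$ shows that $W_T^n$ converges in probability to some $\xi$. By Fatou's lemma, $E(e^{-\xi})\le v$.

*Paths.* We use the switching argument of Delbaen and Schachermayer (1994). Let $\tau=\inf\{t:W^n_t-W^m_t>\delta\}$ and $G=\{\tau\le T\}$. Follow $\zeta^n$ up to $\tau$ and $\zeta^m$ afterwards. The resulting wealth is at least $W^n\wedge W^m$, so the strategy lies in $\mathcal C_k$ for $n,m\ge k$. Its terminal wealth is at least $W_T^n\wedge W_T^m+\delta1_G$. For fixed $k$ and $n,m\to\infty$, uniform integrability gives
$$v_k\le E\,g_k(\xi+\delta1_G)+o(1)\le v-(1-e^{-\delta})E(e^{-\xi}1_G)+o(1).$$
As $k$ is arbitrary, $P(G)\to0$. Thus $(W^n-W)^*\to0$ in probability for some process $W$. By (1.4) and Fatou's lemma, $W$ is a $Q_0$-supermartingale with $\sup_tW_t^-\in L^{p_0}$. By Lemma 1.2.1, $[W^n-W]_T\to0$ in probability, and $\zeta^n$ converges in measure to some $\zeta$ with values in $C$.

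*Identification of the limit.* Let $W=x+M-B$ be the Doob–Meyer decomposition under $Q_0$. After passing to a subsequence and changing the strategies on a null set, $\zeta^n\to\zeta$ everywhere. The sets $D_k=\{\sup_n|\zeta^n|\le k\}$ then exhaust $\Omega\times[0,T]$.

By dominated convergence, $X(\zeta^n1_{D_k})\to X(\zeta1_{D_k})$ as semimartingales. So $\int1_{D_k}dW-X(\zeta1_{D_k})$ has zero quadratic variation, and is therefore continuous and of finite variation. It follows that the $Q_0$-local martingale $\int1_{D_k}dM-X(\zeta1_{D_k})$ is predictable and of finite variation. Hence it vanishes.

Letting $k\to\infty$, (F2) shows that $M$ is an integral of $S$. By Lemma 1.2.1 its integrand is $\zeta$. Thus $Y(\zeta)=W+B$, so $\zeta\in\mathcal A$ and
$$V^C\le E(e^{-\xi-B_T})\le E(e^{-\xi})\le v\le V^C.$$
This forces $B=0$ and proves the claim. □

For $C=\mathbb R^d$ we write $V$, $\hat\vartheta$, $\hat X$, $\hat Y$ for the value, the solution, its gains, and its wealth.

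## Chapter 3. Convergence to a Constrained Exponential Problem

This chapter determines which strategies a polynomial investor can approach as $n\to\infty$, and deduces the limit.

### 3.1 The Cost of Large Jumps

Define the predictable convex functions
$$h_n(\theta)=\int_{|y|>1}\ell_n(\theta'y)F(dy),\qquad h(\theta)=\int_{|y|>1}e^{-\theta'y}F(dy).$$

**Definition 3.1.1.** A strategy $\vartheta$ is *reachable* if there are predictable processes $\zeta^n\to\vartheta$ in measure such that $(h_n(\zeta^n))$ is tight.

Let $N$ count the jumps with $|\Delta S|>1$. For $X=X(\vartheta)$ and $K\in\mathbb N$ put
$$\sigma=\sigma_K(X)=T\wedge\inf\{t:|X_t|>K\text{ or }N_t\ge K\}.$$
Then $N_\sigma\le K$, $|X_{\sigma-}|\le K$, and $|\Delta X|\le2K$ before $\sigma$. Moreover,
$$E\int_0^\sigma h_n(\vartheta)\,dA=E\sum_{t\le\sigma}\ell_n(\Delta X_t)1_{\{|\Delta S_t|>1\}}.\tag{3.1}$$
This identity holds for any stopping time, and also with $h$ and $e^{-u}$ in place of $h_n$ and $\ell_n$.

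**Lemma 3.1.2.** *The sequences $(\vartheta^n)$ and $(h_n(\vartheta^n))$ are tight.*

*Proof.* Since $E\,g_n(Y^n_T)\le V_n\le\ell_n(x)$, the family $(Y^n)$ is bounded. By Lemma 1.2.1, $(\vartheta^n)$ is tight. The same lemma shows that $\sigma_n=\sigma_K(X(\vartheta^n))$ satisfies $\sup_nP(\sigma_n<T)\to0$ as $K\to\infty$. By (3.1), Lemma 1.3.1(2), and (1.2),
$$E\int_0^{\sigma_n}h_n(\vartheta^n)\,dA\le Ke^{2eK}+e^{e(|x|+K)}(1+\Lambda V_n).$$
The right side is bounded in $n$, and Markov's inequality finishes the proof. □

**Lemma 3.1.3.** *Let $\vartheta\in\mathcal A$ and $E(e^{-Y_T(\vartheta)})<\infty$. Then $h(\vartheta)<\infty$ a.e. If $\vartheta$ is reachable, then $\limsup_nV_n\le E(e^{-Y_T(\vartheta)})$.*

*Proof.* Let $X=X(\vartheta)$ and $\sigma=\sigma_K(X)$. By (1.3), $\Xi=e^{2K}+e^{K-X_\sigma}$ is integrable, and it dominates $e^{-\Delta X_t}$ for $t\le\sigma$. Hence
$$E\int_0^\sigma h(\vartheta)\,dA\le K\,E(\Xi)<\infty.\tag{3.2}$$
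Letting $K\to\infty$ proves the first assertion.

Let $\zeta^n$ be as in Definition 3.1.1 and $0<\beta<1$. Along any subsequence with $\zeta^n\to\vartheta$ a.e., Lemma 1.3.1(3) gives, for every $M$,
$$1_{\{h_n(\zeta^n)\le M\}}\,|h_n(\beta\zeta^n)-h(\beta\vartheta)|\to0\quad\text{a.e.}$$
So $h_n(\beta\zeta^n)\to h(\beta\vartheta)$ in measure. Since $E(e^{-\beta X_T})\le E(e^{-X_T})^\beta$, it suffices to treat $\beta\vartheta$ and let $\beta\uparrow1$. We may thus assume that $h_n(\zeta^n)\to h(\vartheta)$ in measure.

The sets
$$D_n=\{|\zeta^n-\vartheta|\le1,\ |\zeta^n|\le n/e,\ h_n(\zeta^n)\le h(\vartheta)+1\}$$
then satisfy $\mu(D_n^c)\to0$. Put $X^n=X(\zeta^n1_{D_n})$. By dominated convergence,
$$X^n-X=X\big((\zeta^n-\vartheta)1_{D_n}\big)-\int1_{D_n^c}\,dX\to0$$
uniformly in probability. With $\tau_n=\sigma\wedge\inf\{t:|X^n_t-X_t|>1\}$, we have $X^n_{\tau_n}\to X_\sigma$ in probability, and $|X^n|\le K+1$ before $\tau_n$.

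Next we bound the cost of the last jump. If $t\le\sigma$ and $|\Delta S_t|\le1$, then $\Delta X^n_t\le n/e$, and $\Delta X_t^n$ is zero or at least $\Delta X_t-1$. Items 4 and 5 of Lemma 1.3.1 give $\ell_n(\Delta X^n_t)\le e\Xi+1$. For the large jumps we use (3.1). Together,
$$E\,\ell_n(\Delta X^n_{\tau_n})\le eE(\Xi)+1+E\int_0^\sigma\big(h(\vartheta)+1+h(0)\big)dA.$$
The right side is finite by (3.2) and $N_\sigma\le K$, and does not depend on $n$.

By Lemma 1.3.1(2), $E\,\ell_n(x/\beta+X^n_{\tau_n})$ is bounded for each $\beta\in(0,1)$. In particular, $\beta\zeta^n1_{D_n}1_{[0,\tau_n]}\in\mathcal A^n$. Lemma 1.3.1(3) now yields
$$\limsup_nV_n\le\lim_nE\,\ell_n(x+\beta X^n_{\tau_n})=E(e^{-x-\beta X_\sigma}).$$
Let $\beta\uparrow1$ and then $K\to\infty$. The variables $e^{-X_\sigma}$ are uniformly integrable by (1.3). □

### 3.2 The Limit of the Primal Problem

**Theorem 3.2.1.** *Under Assumption 1.1.1, the following holds in both cases.*

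1. *$V_n^{\rm cons}\to V$.*
2. *The following are equivalent: (a) $V_n\to V$; (b) $\vartheta^n\to\hat\vartheta$ strongly; (c) $\vartheta^n\to\hat\vartheta$ in measure; (d) $\hat\vartheta$ is reachable.*

*Proof.* (item 1) If $Y=Y(\vartheta)-\Gamma$ is allowed, then $\vartheta\in\mathcal A$ and $\ell_n(Y_T)\ge g_n(Y_T(\vartheta))$. Proposition 2.2.1 gives $\liminf V_n^{\rm cons}\ge V$.

Conversely, follow $\hat\vartheta$ until the wealth is at least $\rho n$, consume the excess, and stop. This is allowed by (1.4). Since $w_n(\rho n)\le(e\rho)^n=e^{-\rho n}$, the cost is at most $V+2e^{-\rho n}$.

(item 2) We have $E\,g_n(Y_T^n)\le V_n$, so Proposition 2.2.1 shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (d) by Lemma 3.1.2. Finally, (d) implies (a) by Lemma 3.1.3, because $V_n\ge V_n^{\rm cons}$. □

The next result identifies the limit whether or not $\hat\vartheta$ is reachable.

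**Proposition 3.2.2.** *Let $C$ be a constraint such that for a.e. $(\omega,t)$:*

*(i) $\limsup_nh_n(\beta\theta)<\infty$ whenever $\theta\in C$, $h(\theta)<\infty$, and $0<\beta<1$;*

*(ii) $h_n(\theta_n)\to\infty$ whenever $\theta_n\to\theta\notin C$.*

*Then $V_n\to V^C$ and $\vartheta^n\to\vartheta^C$ strongly.*

*Proof.* By Lemma 3.1.3, $h(\vartheta^C)<\infty$ a.e. By (i), $\beta\vartheta^C$ is reachable through the constant sequence. Lemma 3.1.3 and $\beta\uparrow1$ give $\limsup V_n\le V^C$.

By (ii) and the compactness of balls in $\mathbb R^d$, we have for every $M$
$$1_{\{|\vartheta^n|\le M,\ h_n(\vartheta^n)\le M\}}\operatorname{dist}(\vartheta^n,C)\to0\quad\text{a.e.}$$
By Lemma 3.1.2, $\operatorname{dist}(\vartheta^n,C)\to0$ in measure. Now apply Proposition 2.2.1, using $g_n\le\ell_n$. □

**Theorem 3.2.3.** *Let Assumption 1.1.1 hold, and suppose that for a.e. $(\omega,t)$:*

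*(A) for every $\theta$, the limit $\gamma(\theta)=\lim_{z\to\infty}-z^{-1}\log F(\{y:\theta'y>z\})$ exists in $[0,\infty]$;*

*(B) $d=1$, or $\int_{|y|>1}e^{\varepsilon|y|}F(dy)<\infty$ for some $\varepsilon=\varepsilon(\omega,t)>0$.*

*Then $C=\{\theta:\gamma(\theta)\ge\kappa\}$ is a constraint, where $\kappa=\rho$ in case I and $\kappa=1$ in case P. Moreover,*
$$V_n\to V^C\qquad\text{and}\qquad\vartheta^n\to\vartheta^C\ \text{ strongly}.$$

*Proof.* The function $1/\gamma$ is the Minkowski functional of the convex set $\{\theta:\int_{|y|>1}e^{\theta'y}F(dy)<\infty\}$. By (B), $C$ is a closed interval containing $0$ or a closed convex neighbourhood of $0$. So it is the closure of its rational points, and $\operatorname{dist}(\theta,C)$ is predictable. We check (i) and (ii) of Proposition 3.2.2.

If $\theta\in C$, then $\gamma(\beta\theta)>\kappa$. Lemma 1.3.1 gives $\ell_n(u)\le e^{-u}+e^{\kappa u}$, and (i) follows.

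Let $\theta_n\to\theta\notin C$, and choose $\beta<1$ with $\gamma(\beta\theta)<\kappa$. With $s$ from Lemma 1.3.1(5), we have for large $n$
$$h_n(\beta\theta)\ge\frac{w_n(sn)}{e(n+1)}F(\{y:\beta\theta'y>sn\})=e^{ns(\kappa-\gamma(\beta\theta))+o(n)}\to\infty.$$
If $d=1$, then $\beta\theta$ eventually lies between $0$ and $\theta_n$, so $h_n(\beta\theta)\le h(0)\vee h_n(\theta_n)$. Otherwise write $\beta\theta=\beta\theta_n+(1-\beta)\tilde\theta_n$ with $\tilde\theta_n\to0$. Since $\ell_n(u)\le2e^{|u|}$, (B) shows that $h_n(\tilde\theta_n)$ is eventually bounded. In both situations convexity gives $h_n(\theta_n)\to\infty$. □

Under these hypotheses the right to consume is worth $V^C-V$ in the limit. This is positive exactly when $\mu(\gamma(\hat\vartheta)<\kappa)>0$.

### 3.3 The Limit of the Dual Problem

Let $q=n/(n-1)$. The *signed $q$-optimal density* $Z_q$ minimizes $\|Z\|_q$ among all $Z\in L^q$ with $E(Z)=1$ and $E(ZX_T(\vartheta))=0$ for every $\vartheta\in\mathcal A^n$.

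**Corollary 3.3.1.** *In case I with $x=0$, suppose that $V_n\to V^C$ and $\vartheta^n\to\vartheta^C$ strongly, as in Theorem 3.2.3. Then $Z_q\to e^{-X_T(\vartheta^C)}/V^C$ in $L^1$ as $n\to\infty$.*

*Proof.* Put $G=1-Y_T^n/n$. By the first order condition, $G^{n-1}$ annihilates all gains, so $E(G^{n-1})=E(G^n)=V_n$. This is positive by (1.2). Every competitor $Z$ satisfies $1=E(ZG)\le\|Z\|_qV_n^{1/n}$, with equality for $Z=G^{n-1}/V_n$. This is therefore $Z_q$. By Scheffé's lemma, $G^n$ converges in $L^1$. The claim follows from $|G|^{n-1}\le1+G^n$. □

## Chapter 4. Lévy Markets and Examples

In this chapter $S$ is a Lévy process with Lévy measure $\nu$, and $\Sigma(\theta)>0$ for $\theta\ne0$. We take $A_t=t/T$ and $F=T\nu$. By Girsanov's theorem, Assumption 1.1.1 holds in particular if $S$ is integrable and its Gaussian covariance is invertible.

### 4.1 Explicit Portfolios

Let $\psi(\theta)=T^{-1}\log E(e^{-\theta'S_T})\in(-\infty,\infty]$.

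**Lemma 4.1.1.** *For a constant constraint $C$, the strategy $\vartheta^C$ is the unique minimizer of $\psi$ on $C$, and $V^C=\exp(-x+T\min_C\psi)$.*

*Proof.* Put $m=\inf_C\psi$ and $Y=Y(\vartheta^C)$. Constants with $\psi(\theta)<\infty$ lie in $\mathcal A$ by Doob's maximal inequality. Hence $0<V^C\le e^{-x+Tm}$.

By (1.3), $e^{-Y}$ is of class (D) and so a special semimartingale. By Itô's formula its drift is $e^{-Y_-}\psi(\vartheta^C)dt$. Thus $e^{-Y_t-tm}$ is a submartingale whose terminal expectation is at most its initial value. It is a martingale, so $\psi(\vartheta^C)=m$ a.e. Finally, $\psi$ is strictly convex on its domain. □

Let $d=1$ and let $\hat\theta$ minimize $\psi$. The case $\hat\theta=0$ is trivial, and we may replace $S$ by $-S$. So we assume $\hat\theta>0$. Put
$$\bar\theta_n=\sup\Big\{\theta\ge0:\int_{y>1}w_n(\theta y)\,\nu(dy)\le1\Big\}.$$
In case P this is $\big(n!/\int_{y>1}y^n\nu(dy)\big)^{1/n}$.

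**Theorem 4.1.2.** *For a one-dimensional Lévy process with $\hat\theta>0$ that satisfies Assumption 1.1.1,*
$$\vartheta^n-\hat\theta\wedge\bar\theta_n\to0\ \text{ in measure},\qquad V_n-e^{-x+T\psi(\hat\theta\wedge\bar\theta_n)}\to0.$$
*Moreover, $V_n\to V$ if and only if $\int_{y>1}e^{ay}\nu(dy)<\infty$ for all $a<\kappa\hat\theta$.*

*Proof.* Define $\underline\theta_n$ in the same way for $-S$. Every subsequence has a further one along which $\bar\theta_n\to\bar\theta$ and $\underline\theta_n\to\underline\theta$ in $[0,\infty]$. We apply Proposition 3.2.2 along it, with $C=[-\underline\theta,\bar\theta]\cap\mathbb R$.

Condition (i) follows from Lemma 1.3.1(4). For (ii), let $\theta_n\to\theta>\bar\theta$ and choose $\bar\theta<a<b<\theta$. For large $n$,
$$\int_{y>1}w_n(\theta_ny)\,\nu(dy)\ge(b/a)^n\int_{y>1}w_n(ay)\,\nu(dy)\ge(b/a)^n.$$
So $h_n(\theta_n)\to\infty$ by Lemma 1.3.1(4). The negative side is symmetric. The minimizer of $\psi$ on $C$ is $\hat\theta\wedge\bar\theta$, and $\psi$ is continuous on $[0,\hat\theta]$. Both limits now follow from Lemma 4.1.1.

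Consequently, $V_n\to V$ if and only if $\liminf\bar\theta_n\ge\hat\theta$. Let
$$\gamma=\sup\Big\{a:\int_{y>1}e^{ay}\nu(dy)<\infty\Big\}=\liminf_{z\to\infty}-z^{-1}\log\nu((z,\infty)).$$
It remains to show that $\liminf\bar\theta_n=\gamma/\kappa$. If $0<\theta<\theta_1<\gamma/\kappa$, then $w_n(\theta y)\le(\theta/\theta_1)^ne^{\kappa\theta_1y}$, so $\bar\theta_n\ge\theta$ eventually. If $\theta>\gamma/\kappa$, then
$$\limsup_n\big(w_n(sn)\,\nu((sn/\theta,\infty))\big)^{1/n}=e^{s(\kappa-\gamma/\theta)}>1,$$
so $\bar\theta_n\le\theta$ infinitely often. □

### 4.2 Examples

**Example 4.2.1.** (Three different portfolios) Let $S_t=bt+B_t+J_t$. Here $B$ is a Brownian motion, and $J$ is an independent compound Poisson process with $\nu(dy)=e^{-y}1_{\{y>0\}}dy$. Then $\psi(\theta)=-b\theta+\theta^2/2-\theta/(1+\theta)$ for $\theta>-1$. Any $\hat\theta>0$ is obtained with $b=\hat\theta-(1+\hat\theta)^{-2}$.

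Since $\gamma(\theta)=1/\theta^+$, the limit is $\hat\theta\wedge1/\kappa$. For $\hat\theta=4$ the exponential investor holds $4$ shares. The iso-elastic investors hold $3.591\ldots$ in the limit, and the partial sums lead to $1$. Under the limit of the $q$-optimal measures, $S$ has the drift $-\psi'(1/\rho)>0$. That limit is not a martingale measure. ■

**Example 4.2.2.** (Merton's model) Let $S$ be the return process of the stock, so that $\vartheta$ is the amount invested. It has a Brownian part, positive mean, and compound Poisson jumps $e^G-1$ with $G$ non-degenerate normal. Then $\hat\theta>0$. However, $\gamma(\theta)=0$ for $\theta>0$, and $\psi(\theta)=\infty$ for $\theta<0$. Hence $\vartheta^n\to0$ in both cases, and $Z_q\to1$ in $L^1$. This holds for every positive jump intensity, although $S_T$ has moments of all orders. ■

**Example 4.2.3.** (A stock that is not held changes the limit) Consider case P in Example 4.2.1 with $\hat\theta=3/2$, where the limit is $1$. Add the stock
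$$S^{(2)}_t=-\tfrac{16}{125}t+B^{(2)}_t+\sum_{u\le t}(\Delta J_u)^2,$$
with an independent Brownian motion $B^{(2)}$. Since $\int_0^\infty y^2e^{-5y/2}dy=16/125$, zero is a subgradient of $\psi$ at $(3/2,0)$. So $\hat\vartheta=(3/2,0)$. We show that this is now reachable.

With $\theta_n=(3/2,-1/n)$, a jump $y=ns$ of $J$ produces the gain $u=ns(3/2-s)$. There are three ranges.

- For $s\le3/2$, the inequality $3/2-s\le\frac32e^{-2s/3}$ gives $eu/n\le0.9\,e^s$. Hence $\ell_n(u)\le1+0.9^ne^y$.
- For $3/2\le s\le2$, we have $\ell_n(u)\le e^{-u}\le e^{y/2}$.
- For $s\ge2$, put $v=s(s-3/2)\ge1$. Then $\ell_n(u)\le v^n\ell_n(-n)\le(ev)^n\le e^{11y/12}$, because $s\le4e^{s/4-1}$ and $s-3/2\le\frac32e^{2s/3-2}$.

Integrating against $e^{-y}dy$ shows that $h_n(\theta_n)$ is bounded. By Theorem 3.2.1, $\vartheta^n\to(3/2,0)$. Condition (A) holds and $\gamma(3/2,0)=2/3<1$. So (B) cannot be omitted from Theorem 3.2.3. ■

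## Chapter 5. Speed of the Partial Sums in Continuous Markets

In this chapter $S$ is continuous, the filtration is still arbitrary, and we consider case P. There is no hidden constraint, and we ask how fast the solutions converge.

### 5.1 Moments of the Minimal Entropy Density

Put $\xi=\hat Y_T$, $Z=e^{-\xi}$, $d\hat Q=(Z/V)\,dP$, and
$$a_+=\sup\{a:E(Z^a)<\infty\},\qquad a_-=\sup\{a\ge0:E(Z^{-a})<\infty\}.$$
The following facts are essentially known from Grandits and Rheinländer (2002). We prove them for our classes of strategies.

**Lemma 5.1.1.** *We have $a_+>1$ and $E(Z\hat X_T)=0$. For large $n$, $E(ZX_T(\vartheta))=0$ for all $\vartheta\in\mathcal A^n$. The measure $\hat Q$ is the minimal entropy martingale measure.*

*Proof.* Let $\tau\le T$ be a stopping time and $D=\hat X_T-\hat X_\tau$. Multiplying $\hat\vartheta$ by $\beta\in[0,1]$ after $\tau$, on a set in $\mathcal F_\tau$, cannot lower the cost. The left derivative at $\beta=1$ gives
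$$E(D^-e^{-D}|\mathcal F_\tau)\le E(D^+e^{-D}|\mathcal F_\tau)\le1/e.$$
By (1.3), $E(e^{-D}|\mathcal F_\tau)\ge1/\Lambda$. Hence
$$\hat Q(D\le-b\,|\,\mathcal F_\tau)\le\Lambda/(eb),\qquad\hat Q(D\ge b\,|\,\mathcal F_\tau)\le\Lambda e^{-b}.$$
Choose $b$ so that both bounds are at most $1/4$, and let $\tau_j$ be the time at which $\hat X$ first hits $-2bj$. A path that ends less than $b$ above the level $-2b(j+1)$ has lost at least $b$ since $\tau_j$. Therefore $\frac34\hat Q(\tau_{j+1}\le T)\le\frac14\hat Q(\tau_j\le T)$. So $\xi^-$ has an exponential moment under $\hat Q$, that is, $a_+>1$.

We may now differentiate $E(e^{-\beta\hat X_T})$ at $\beta=1$, which gives $E(Z\hat X_T)=0$. Perturbing $\hat X$ by a bounded gains process $X$ gives $E(ZX_T)=0$. So $\hat Q$ is a local martingale measure. By stopping and dominated convergence, the identity extends to $\mathcal A^n$ once $n/(n-1)<a_+$.

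By (1.3) and Doob's inequality, $\sup_t\hat X_t^-$ has an exponential moment under $P$. It is thus integrable under every local martingale measure $Q$ with finite relative entropy $H(Q|P)$. Hence $E_Q(\hat X_T)\le0$, and
$$H(Q|P)\ge E_Q(\log(Z/V))\ge-x-\log V=H(\hat Q|P).\qquad\square$$

### 5.2 The Rate

With $1/\infty=0$, define
$$r_+=\frac1{a_+},\qquad r_-=\sup_{0<s<\rho}se^{1-a_-s}=\begin{cases}1/a_-&\text{if }a_-\ge1/\rho,\\ e^{-\rho(1+a_-)}&\text{otherwise.}\end{cases}$$
By Lemma 5.1.1, $r=r_+\vee r_-$ is smaller than $1$.

**Theorem 5.2.1.** *Let $S$ be continuous and let Assumption 1.1.1 hold. For the partial sums,*
$$\limsup_n|V_n-V|^{1/n}\le r,\qquad\text{with equality if }r_+\ne r_-.$$
*Moreover, $\limsup_n|Y_T^n-\hat Y_T|^{1/n}\le\sqrt r$ almost surely.*

*Proof.* We bound $V_n-V$ from both sides by expectations that depend only on the law of $\xi$. The odd partial sum $\ell_{n-1}=-\ell_n'$ is strictly decreasing, and $\ell_{n-1}(u)\le e^{-u}$ by Taylor's formula.

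*Upper bound.* Let $b_n>0$ minimize $\ell_n$. Then $\ell_{n-1}(b_n)=0$, and (1.1) gives
$$e^{-b_n}\le\ell_n(b_n)=b_n^n/n!\le\ell_n(\rho n)\le2e^{-\rho n}=2(e\rho)^n.$$
So $b_n/n\to\rho$. Put $U_n(u)=\ell_n(u\wedge b_n)-e^{-u}$. For $b_n>x$, stopping $\hat Y$ at the level $b_n$ gives a strategy in $\mathcal A^n$ with cost at most $V+E\,U_n(\xi)$.

*Lower bound.* Put
$$L_n(u)=\min_v\{\ell_n(v)+e^{-u}(v-u)\}-e^{-u}.$$
By Lemma 5.1.1, $E(Z(Y^n_T-\xi))=0$ for large $n$. Altogether,
$$E\,L_n(\xi)\le V_n-V\le E\,U_n(\xi).\tag{5.1}$$

The minimizer $v=\chi_n(u)$ solves $\ell_{n-1}(v)=e^{-u}$, so $\chi_n(u)\le u$. Thus $L_n(0)=0$ and $L_n'(u)=e^{-u}(u-\chi_n(u))\ge0$. Taking $v=u\wedge b_n$ shows that $L_n\le U_n$. Both functions are non-negative for $u\ge0$ and non-positive for $u\le0$.

Write $\mathrm R(f_n)=\limsup_n(Ef_n(\xi))^{1/n}$. We prove four items:

1. $\mathrm R(U_n^+)\le r_-$,
2. $\mathrm R(L_n^+)\ge r_-$,
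3. $\mathrm R(U_n^-)\ge r_+$,
4. $\mathrm R(L_n^-)\le r_+$.

We use that, for $s>0$, $\limsup_nP(\xi\ge sn)^{1/n}=e^{-a_-s}$ and $\limsup_nP(\xi\le-sn)^{1/n}=e^{-a_+s}$.

(item 1) For $u\ge0$ we have $U_n(u)\le(u\wedge b_n)^n/n!$. If $a\ge0$ and $E(e^{a\xi})<\infty$, this gives
$$E\,U_n^+(\xi)\le E(e^{a\xi})\sup_{0\le s\le b_n/n}(se^{1-as})^n.$$
Take $n$-th roots and let $a\to a_-$.

(item 2) Let $u\ge2$ and $v=\chi_n(u)$, which is non-negative. By (1.1),
$$L_n(u)=R_n(v)+\big[e^{-v}-e^{-u}+e^{-u}(v-u)\big].$$
Both terms are non-negative. If $v\le u-1$, the bracket is at least $(e-2)e^{-u}$. Otherwise $R_n(v)\ge(u-1)^n/(e(n+1)!)$. For $0<s<\rho$ it follows that $\liminf_nL_n(sn)^{1/n}\ge e^{-s}\wedge es=es$. Now use $E\,L_n^+(\xi)\ge L_n(sn)P(\xi\ge sn)$.

(item 3) For $y\ge0$ we have $U_n^-(-y)\ge y^{n+1}/(n+1)!$. If $a_+<\infty$, restrict the expectation to $\{\xi\le-n/a_+\}$.

(item 4) Let $m=n-1$, $\pi(y)=\ell_m(-y)$, and $1<a<a_+$. The derivative $(\log\pi)'(y)=1-y^m/(m!\,\pi(y))$ decreases on $[0,\infty)$, and $\pi(0)=1$. Hence
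$$(ay)^m/m!\le\pi(ay)\le\pi(y)^a\qquad(y\ge0).$$
For $t\ge0$, the number $z(t)=-\chi_n(-t)$ solves $\pi(z)=e^t$. So $z(t)\le me^{t/m}$, and
$$z(t)-t=\int_0^{z(t)}\frac{y^m}{m!\,\pi(y)}\,dy\le a^{-m}z(t)e^{(a-1)t}.$$
Therefore
$$L_n^-(-y)=\int_0^ye^t(z(t)-t)\,dt\le m\,a^{-m}e^{(a+1/m)y}.$$
This gives $\mathrm R(L_n^-)\le1/a$. Let $a\uparrow a_+$.

Items 1 and 4 and (5.1) prove the upper bound for the values. If $r_->r_+$, equality follows from items 2 and 4 and the left half of (5.1). If $r_+>r_-$, it follows from items 1 and 3 and the right half.

*Terminal wealth.* Let $G_n\ge0$ be the excess of the convex function $v\mapsto\ell_n(v)+Zv$ at $v=Y_T^n$ over its minimum. Then $E(G_n)=V_n-V-E\,L_n(\xi)$, so $\limsup E(G_n)^{1/n}\le r$. By the Borel–Cantelli lemma, $\limsup G_n^{1/n}\le r$ almost surely.

We have $\ell_n''(u)\to e^{-u}$ locally uniformly. For fixed $u$, Taylor's formula then gives $|\chi_n(u)-u|=O(|u|^n/n!)$. Hence $G_n\ge\varepsilon(\omega)\big(1\wedge|Y_T^n-\chi_n(\xi)|^2\big)$ for some $\varepsilon(\omega)>0$ and all large $n$. This proves the last assertion. □

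**Example 5.2.2.** In the Black–Scholes model $a_\pm=\infty$, so the partial sums converge faster than any geometric sequence. In case I, the lognormal density gives $V_n=(1-x/n)^n\exp(-\frac{n}{2(n-1)}\hat K_T)$, where $\hat K_T$ is the mean-variance trade-off. If $\hat K_T>0$, that error is of exact order $1/n$. ■

## Summary and Conclusion

Under the reverse Hölder inequality, the choice between the two sequences depends on the market. With continuous prices the partial sums converge geometrically. With unbounded jumps a large gain can carry the wealth far beyond the minimum of $\ell_n$, and an investor who cannot discard money limits the position beforehand. For regular tails, Theorem 3.2.3 shows that this caution survives as the constraint $\gamma(\vartheta)\ge\kappa$. The set of positions left to the partial sums is smaller, by the factor $\rho$, than the one left to the iso-elastic sequence.

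We have not determined the exact rate when $r_+=r_-$. For several stocks without exponential moments, Theorem 3.2.1 decides convergence to the exponential optimum, but we have no general formula for the limit. Example 4.2.3 shows that such a formula must take vanishing positions into account.
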